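# The limits of weight scaling: conditioning on evidence in relational logistic regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling the weights of a relational logistic regression model with the domain size makes the probability of every fixed query converge, and Weitkämper gave an algorithm for the limit. We ask how far this extends to the posterior of a query given data drawn from the model itself. For single-sorted models on $n$ elements, the limit model gives asymptotically correct posteriors for any $o(n)$ prescribed ground atoms, but not in general for linearly many. If the evidence consists of entire unary relations, the posterior still converges in distribution. A single observed binary relation can make it oscillate, and with relations of arity at most five it is undecidable whether the Bayes error tends to $0$ or to $1/2$. With no bound on the arity we obtain an exact characterisation. Taking a fair root proposition as the query, scaled models with rational weights realise, up to asymptotic equivalence, precisely the statistical experiments that can be sampled in logarithmic space from re-readable random bits. These include the experiments of all unscaled and mixed models with rational weights. For instance, there is a scaled model whose evidence asymptotically determines the query on domains of prime size and is uninformative on all others.

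**Keywords.** Relational logistic regression, Scaling by domain size, Evidence, Convergence laws, Undecidability

## 1 Introduction

A statistical relational model specifies a distribution for every finite domain, and one would like its conclusions to be stable as the domain grows. In Relational Logistic Regression (RLR; Kazemi et al. 2014), probabilities depend on numbers of true groundings and often degenerate on large domains. Weitkämper (2021) therefore introduced Domain-size Aware RLR (DA-RLR), which uses proportions instead, and gave an algorithm for its asymptotic probabilities. DA-RLRs need not be projective, that is, their marginals may vary with the domain size. He proposed convergence as a substitute for projectivity, on which to base inference and learning in large domains.

His theorem concerns queries of fixed size. In applications, however, some relations are usually observed on the whole domain, so the evidence grows with the domain. For a projective family this is harmless, since posteriors converge by the martingale convergence theorem. We show that for DA-RLRs it changes the picture completely.

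### 1.1 Aims of the Paper

Throughout, models are single-sorted and the evidence is drawn from the model itself. We never condition on adversarially chosen values.

First, we locate the points at which asymptotic inference fails. The limit model remains correct for $o(n)$ prescribed atoms, and this is sharp (Theorem 1 and Example 1). Posteriors converge in distribution whenever all observed relations are at most unary (Theorem 2), and this is sharp too (Theorem 3).

Second, we show that Weitkämper's algorithm has no extension to observed relations. With integer weights and arity at most five, the limiting Bayes error cannot be computed, even when it is promised to exist and to equal $0$ or $1/2$ (Theorem 4).

Finally, our main result determines what can happen when the arity is unrestricted. For rational weights and a fair root proposition as the query, the evidence of DA-RLRs realises exactly the experiments that can be sampled in logarithmic space, up to asymptotic equivalence (Theorem 5). Allowing unscaled weights gives nothing more. In this sense, all the irregular behaviour that scaling removes from marginals returns in posteriors.

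### 1.2 Prior Research on Convergence and Conditioning

Convergence laws for directed relational models go back to Jaeger (1998). The law for DA-RLRs has been extended to functional lifted Bayesian networks (Weitkämper 2022), and Koponen and Weitkämper (2023) treat queries with nested aggregation functions. The closest positive result we know is Corollary 10 of Weitkämper (2022), on conditioning on formulas with a bounded number of variables. Since DA-RLRs are functional lifted Bayesian networks, our lower bounds apply to that formalism as well.

The closest negative results concern other models or richer queries. Tousinejad and Koponen (2026) give Markov logic networks without a first-order convergence law. Grove et al. (1996), following Liogon'kii, prove non-convergence and undecidability for the uniform distribution conditioned on a first-order sentence, whose probability may vanish. Haber et al. (2025) obtain non-convergence on random graphs from an equicardinality quantifier. Our negative results need only a single proposition as the query, in models where every fixed query converges.

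Several tools come from cryptography. Revealing a bit only if a public condition holds is the conditional disclosure of Gertner et al. (2000). Lemma 4 is an integer-flow relative of the Benaloh–Rudich secret sharing scheme for connectivity (see Beimel 2011). We also use the cubic encodings of Ishai and Kushilevitz (2002), which Applebaum et al. (2006) and Dvir et al. (2011) applied to logarithmic-space computations and samplers. Our task is to realise these ideas in a model that has no order, no equality, no deterministic relations and only fixed weights on proportions.

## 2 Relational Logistic Regression and Evidence

### 2.1 Terminology

Signatures are finite, relational and single-sorted, without constants or equality. Symbols of arity $0$ are *propositions*. Formulas are quantifier-free, the domain is $[n]=\{1,\dots,n\}$, and truth values are identified with $0$ and $1$. For a formula $\psi(\vec x,\vec y)$ with *counted variables* $\vec y$, put

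$$\#_\psi(\vec a)=|\{\vec b:\psi(\vec a,\vec b)\}|,\qquad t_\psi(\vec a)=n^{-|\vec y|}\,\#_\psi(\vec a).$$

The displayed variables need not all occur in $\psi$. A ground atom lies *within* a tuple or set if all its arguments belong to it; this includes all propositions.

We write $\sigma(x)=e^x/(1+e^x)$. The *distance* between two laws is their total variation distance. The symbols $O_1(\cdot)$ and $O_2(\cdot)$ bound $L^1$ and $L^2$ norms, uniformly in any tuples involved, and $O_P(\cdot)$ is a bound in probability. Constants may depend on the model and the query.

### 2.2 Domain-size Aware RLR

**Definition 1.** A *DA-RLR* lists its symbols as $R_1,\dots,R_s$ and gives each $R_i$ finitely many weighted formulas $(\psi_j,w_j)$ over $\mathcal L_{i-1}=\{R_1,\dots,R_{i-1}\}$. The distribution $\mathcal P_n$ is generated in this order. Given the $\mathcal L_{i-1}$-reduct $\mathfrak X_{i-1}$, the atoms $\alpha=R_i(\vec a)$ hold independently with probabilities

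$$q_\alpha=\sigma(\ell_\alpha),\qquad \ell_\alpha=\sum_j w_j\,t_{\psi_j}(\vec a).$$

We call $\ell_\alpha$ the *logit* of $\alpha$. In a *mixed RLR*, any $t_{\psi_j}$ may be replaced by $\#_{\psi_j}$. Replacing all of them gives an unscaled RLR.

A *coin* is a root symbol of weight $0$, so its atoms are independent fair bits. In a DA-RLR, all $q_\alpha$ are bounded away from $0$ and $1$.

**Lemma 1.** *Generate a finite sequence of bits in two ways, with logits $\ell_\alpha$ and $\ell'_\alpha$ that are functions of the earlier bits. The two laws have distance at most $\frac14\big(\sum_\alpha\mathbb E(\ell_\alpha-\ell'_\alpha)^2\big)^{1/2}$, with the expectation taken under the first law.*

*Proof.* The second derivative of $\log(1+e^x)$ is at most $1/4$. Hence the Kullback–Leibler divergence between bits with logits $\ell$ and $\ell'$ is at most $(\ell-\ell')^2/8$. Apply the chain rule and Pinsker's inequality. ∎

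### 2.3 Evidence and Experiments

Fix a set of *observed* symbols and a *query* $\chi$, which is a ground formula independent of $n$. The *evidence* $Y_n$ is the reduct of the random structure to the observed symbols. The *posterior* and the *Bayes error* are

$$\pi_n=\mathcal P_n(\chi\mid Y_n),\qquad e_n=\mathbb E\min(\pi_n,1-\pi_n).$$

Thus $e_n$ is the least error probability of a prediction of $\chi$ from $Y_n$. If $\pi_n$ converges in distribution, then $e_n$ converges.

If two joint laws $P,P'$ of $(\chi,Y)$ have distance $\delta$, their Bayes errors differ by at most $\delta$. Their posteriors satisfy

$$\mathbb E_P|\pi-\pi'|\le\sum_y|P(\chi,y)-P'(\chi,y)|+\sum_y\pi'(y)|P'(y)-P(y)|\le4\delta. \tag{2.1}$$

The next definition is a special case of the asymptotic equivalence of Le Cam (1986).

**Definition 2.** An *experiment* is a sequence of pairs $(H,Y_n)$ in which $H$ is a fair bit. We say that $Y_n$ *simulates* $Y'_n$ if there are randomised maps $f_n$ such that the distance between $(H,f_n(Y_n))$ and $(H,Y'_n)$ tends to $0$. Experiments that simulate each other are *equivalent*.

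Equivalence is transitive, and equivalent experiments have the same Bayes error up to $o(1)$. A model with a nullary coin $H$ and a set of observed symbols defines an experiment.

## 3 Asymptotic Posteriors for Evidence of Low Arity

### 3.1 The Limit Model

The *type* $\mathrm{tp}_i(\vec a)$ records which entries of $\vec a$ coincide and which $\mathcal L_i$-atoms within $\vec a$ hold. We need a quantitative form of the known convergence theorem.

**Lemma 2.** *In a DA-RLR, every $\mathcal L_i$-formula $\psi$ has a function $p_\psi$, independent of $n$, such that $t_\psi(\vec a)=p_\psi(\mathrm{tp}_i(\vec a))+O_2(n^{-1/2})$.*

*Proof.* We use induction on $i$, the case $i=0$ being trivial. Condition on $\mathfrak X_{i-1}$ and $\mathrm{tp}_i(\vec a)$. The $R_i$-atoms not within $\vec a$ are then independent. For $v\ge1$, there are $O(n^v)$ of them with exactly $v$ distinct arguments outside $\vec a$, and each affects $t_\psi(\vec a)$ by $O(n^{-v})$. By the Efron–Stein inequality, the conditional variance is $O(1/n)$.

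The conditional mean is the average over $\vec b$ of the conditional probability of $\psi(\vec a,\vec b)$. All but a fraction $O(1/n)$ of the tuples $\vec b$ consist of distinct elements outside $\vec a$. For these, the probability is a polynomial in boundedly many $q_\alpha$, with coefficients determined by $\mathrm{tp}_i(\vec a)$ and $\mathrm{tp}_{i-1}(\vec a\vec b)$. By induction, each such $q_\alpha$ is a function of $\mathrm{tp}_{i-1}(\vec a\vec b)$ up to $O_2(n^{-1/2})$. Up to the same error, the mean is therefore a linear combination of proportions $t_\varphi(\vec a)$ of $\mathcal L_{i-1}$-formulas, with coefficients determined by $\mathrm{tp}_i(\vec a)$. Apply the induction hypothesis again. ∎

For $\alpha=R_i(\vec a)$, put $\ell^\infty_\alpha=\sum_jw_jp_{\psi_j}(\mathrm{tp}_{i-1}(\vec a))$. Then

$$\ell_\alpha=\ell_\alpha^\infty+O_2(n^{-1/2}). \tag{3.1}$$

The *limit model* $\mathcal P_\infty$ uses the logits $\ell^\infty_\alpha$. It is projective, because an atom depends only on atoms within its own arguments.

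**Theorem 1.** *For every DA-RLR and every prescribed set $E$ of $k$ ground atoms, the laws of their truth values under $\mathcal P_n$ and $\mathcal P_\infty$ have distance $O(\sqrt{k/n})$. Hence the two posteriors of a fixed query given these values differ by $O(\sqrt{(k+1)/n})$ in mean.*

*Proof.* Let $\bar E$ consist of all atoms within the arguments of some member of $E$, so that $|\bar E|=O(k)$. Generate a structure using $\ell^\infty_\alpha$ for $\alpha\in\bar E$ and $\ell_\alpha$ elsewhere. Its marginal on $\bar E$ is that of $\mathcal P_\infty$. By Lemma 1 and (3.1), its distance from $\mathcal P_n$ is $O(\sqrt{k/n})$. For the second statement, add the atoms of the query to $E$ and use (2.1). ∎

**Example 1.** Take coins $H$ and $A(y)$, and give $Q(x)$ the logit $2t_{H\wedge A(y)}-2t_{H\wedge\neg A(y)}$. In the limit model, $Q$ is independent of $H$. Now observe $Q(1),\dots,Q(k)$, where $k=\lfloor cn\rfloor$ and $0<c\le1$. Given the coins, $2Q(a)-1$ has mean $H\tanh\big(n^{-1}\sum_y(2A(y)-1)\big)$. By the central limit theorem, $k^{-1/2}\sum_{a\le k}(2Q(a)-1)$ tends to a centred Gaussian of variance $1$ if $H$ is false and $1+c$ if $H$ is true. The Bayes error is therefore eventually bounded away from $1/2$, the value in the limit model.

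### 3.2 Unary Evidence

Although the limit model gives wrong posteriors for observed unary relations, a limit still exists.

**Theorem 2.** *If all observed symbols of a DA-RLR have arity at most one, the posterior of every query converges in distribution. The unobserved symbols may have any arity.*

*Proof.* **Fixing the query atoms.** Let $I$ be the set of elements in the query $\chi$. A *scenario* $c$ assigns truth values to all atoms within $I$. Let $\mathcal P_{n,c}$ set these atoms according to $c$ and generate all others as usual. By the proof of Theorem 1, $\mathcal P_n$ has distance $o(1)$ from $\sum_c\mathcal P_\infty(c)\mathcal P_{n,c}$. By (2.1), we may work with this mixture.

Fix $c$. Only boundedly many factors, each bounded away from $0$, have been removed from $\mathcal P_n$. Hence $\mathcal P_{n,c}\le C\mathcal P_n$ for a constant $C$, and Lemma 2 and (3.1) also hold under $\mathcal P_{n,c}$.

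The *$i$-colour* of $a\notin I$ lists the values $R_j(a,\dots,a)$ for the symbols of positive arity in $\mathcal L_i$. It determines $\mathrm{tp}_i(a)$, as the propositions are fixed. Let $N_i$ be the vector of colour counts. By Lemma 2, $N_i/n=p_i+O_2(n^{-1/2})$ for a constant vector $p_i$. Its entries are positive because the $q_\alpha$ are bounded away from $0$ and $1$.

**Linearisation.** Call a random variable *$i$-affine* if it equals a fixed affine function of $N_i/n$ up to $O_1(1/n)$. We claim that $t_\psi$ is $i$-affine whenever $\psi$ is an $\mathcal L_i$-formula with all variables counted. The case $i=0$ is trivial, and if $R_i$ is a proposition we substitute its value. So let $R_i$ have positive arity. At a cost of $O(1/n)$, all averages may be taken over tuples $\vec b$ of distinct elements outside $I$. The induction hypothesis gives:

> $(*)$ Let $g(\vec b)$ be a polynomial in the $q_\alpha$ of the $R_i$-atoms within $\vec b$, with coefficients determined by $\mathrm{tp}_{i-1}(\vec b)$. Then the average of $g$ is $(i-1)$-affine.

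Indeed, expand $g$ to first order in the $\ell_\alpha$ around the $\ell^\infty_\alpha$. The remainder is $O_1(1/n)$ by (3.1). Each other term is a function of $\mathrm{tp}_{i-1}(\vec b)$, possibly multiplied by one $\ell_\alpha$. Up to $O(1/n)$, its average is a linear combination of proportions of $\mathcal L_{i-1}$-formulas with all variables counted.

Write the truth value of each $R_i$-atom as $q_\alpha+\xi_\alpha$ and expand:

$$t_\psi=\sum_S d_S\prod_{\alpha\in S}\xi_\alpha+O(1/n).$$

Given $\mathfrak X_{i-1}$, the $d_S$ are constants and the products are orthogonal. There are $O(n^v)$ sets $S$ involving exactly $v$ elements, each with $d_S=O(n^{-v})$. Thus the terms with $v\ge2$ sum to $O_2(1/n)$. The term $d_\emptyset$ is covered by $(*)$.

The remaining sets are $S=\{R_i(a,\dots,a)\}$, for which we write $d_a,q_a,\xi_a$. Here $nd_a$ is a sum of boundedly many averages as in $(*)$, with one entry fixed to $a$. The second paragraph of the proof of Lemma 2 gives $nd_a=h(a)+O_2(n^{-1/2})$, where $h(a)$ depends only on the $(i-1)$-colour of $a$. By orthogonality,

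$$\sum_ad_a\xi_a=\frac1n\sum_ah(a)R_i(a,\dots,a)-\frac1n\sum_ah(a)q_a+O_2(1/n).$$

The first term on the right is linear in $N_i/n$, and the second is covered by $(*)$. Since $N_{i-1}$ is linear in $N_i$, the claim follows.

**A local limit theorem.** A symbol $R_i$ of positive arity splits each $(i-1)$-colour class $\kappa$, of size $m$ say, by independent trials with probabilities $q_a$. Let $\bar q$ be their mean, and let $\theta_\kappa$ be their common value in the limit model. By Ehm (1991), the number of successes has distance at most

$$\frac{\sum_a(q_a-\bar q)^2}{(m+1)\bar q(1-\bar q)}$$

from $\mathrm{Bin}(m,\bar q)$. This is $O_P(1/n)$ by (3.1).

By $(*)$, the quantity $n^{-1}\sum_{a\in\kappa}(q_a-\theta_\kappa)$ is $(i-1)$-affine. It tends to $0$, so its affine function vanishes at $p_{i-1}$. Multiplying by $n/m=1/p_{i-1,\kappa}+O_P(n^{-1/2})$ gives

$$\bar q=\theta_\kappa+\Lambda_\kappa(N_{i-1}/n-p_{i-1})+O_P(1/n)$$

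for a linear form $\Lambda_\kappa$. By Lemma 1, dropping the last term changes the binomial law by $O_P(n^{-1/2})$. By induction on $i$, the vector $N_s$ therefore has distance $o(1)$ from the outcome of a Markov chain. In this chain the classes split independently and binomially, with parameters $\theta_\kappa+\Lambda_\kappa(N_{i-1}/n-p_{i-1})$ truncated to $[0,1]$.

Use the numbers of successes in the splits as coordinates, centred at their limiting proportions and divided by $\sqrt n$. By the de Moivre–Laplace theorem, uniformly on bounded sets, each split contributes a factor $(1+o(1))n^{-1/2}$ times a normal density of variance $p_{i-1,\kappa}\theta_\kappa(1-\theta_\kappa)>0$. This density is evaluated at the new coordinate minus a linear form in the earlier ones. The product is thus a non-degenerate centred Gaussian density.

Let $V_n$ count the elements outside $I$ by their values on the observed unary symbols, omitting one redundant coordinate. Together with all but one of the colour counts inside each observed class, $V_n$ is another integer coordinate system for the same lattice. Let $U$ be independent and uniform on the unit cube. Applying Scheffé's lemma in these coordinates and taking a marginal shows that

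$$(V_n+U-n\mu_c)/\sqrt n$$

converges in total variation to a Gaussian with a positive density $g_c$, for some vector $\mu_c$.

**The posterior.** The elements outside $I$ are exchangeable in every scenario. Hence the posterior depends only on $V_n$ and the observed part of $c$. Adding $U$ loses no information. Write $c\sim c'$ if the observed parts agree and $\mu_c=\mu_{c'}$. Inequivalent scenarios can be distinguished with error $o(1)$. Applying (2.1) within each class shows that the posterior converges in distribution to

$$\frac{\sum_{c'\sim c,\ c'\models\chi}\mathcal P_\infty(c')g_{c'}(Z)}{\sum_{c'\sim c}\mathcal P_\infty(c')g_{c'}(Z)},$$

where $c$ is drawn from $\mathcal P_\infty$ and then $Z$ from $g_c$. ∎

### 3.3 A Single Binary Relation

A binary relation provides $n^2$ observations. These measure a proportion with precision of order $1/n$, which is also the spacing between its possible values.

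**Theorem 3.** *For every $\varepsilon>0$ there is a DA-RLR with integer weights, consisting of a nullary coin $H$, three unary coins and one observed binary symbol, such that the Bayes error for $H$ tends to $1/2$ along even $n$ and is eventually below $\varepsilon$ along odd $n$.*

*Proof.* Let $A,B,C$ be the unary coins and put

$$S=(1-H)\sum_z(2A(z)-1)+2H\sum_zB(z)C(z)(2A(z)-1).$$

For a positive integer $w$, give the observed symbol $Q(x,y)$ the logit $wS/n$. This is an integer combination of four proportions.

For either value of $H$, the variable $S$ is a sum of $n$ independent, identically distributed terms with mean $0$, variance $1$ and lattice span $2$. It lies in $n+2\mathbb Z$ if $H$ is false and in $2\mathbb Z$ if $H$ is true.

For even $n$ the lattices coincide. By Gnedenko's local limit theorem and Scheffé's lemma, the two laws of $S$ have distance $o(1)$. The evidence depends on $H$ only through $S$, so $e_n\to1/2$.

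For odd $n$, the parity of $S$ determines $H$. Let $\hat q$ be the proportion of true $Q$-atoms and put $\hat S=(n/w)\sigma^{-1}(\hat q)$. Since $S/n\to0$ in probability, the central limit theorem and the delta method show that $\hat S-S$ tends to a centred Gaussian of variance $4/w^2$. Rounding $\hat S$ gives $\limsup e_n\le2\Phi(-w/4)$ along odd $n$, where $\Phi$ is the standard normal distribution function. Take $w$ large. ∎

Already $w=20$ gives $\varepsilon=10^{-6}$.

## 4 Counting Views and Undecidability

We now show that evidence of higher arity can publish chosen counts exactly, while revealing asymptotically nothing else. We then use counts to disclose a bit subject to the outcome of a computation.

### 4.1 Reading Out Counts

A *coin model* consists of finitely many coins, including a proposition $H$. A *view* $V(\vec a)$ is an integer linear combination of counts $\#_\psi(\vec a)$ in a coin model. Its *arity* is $|\vec a|$, and its *degree* is the largest number of counted variables in a summand.

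Views include the integers, the number $n$ and the truth values of formulas. They are closed under sums, products and summation over a variable. The *table* of a finite set of views lists all their values. A DA-RLR is *shallow* if its roots are unobserved coins and all its other symbols are observed leaves.

**Lemma 3.** *The table of a finite set of views is equivalent to the evidence of a shallow DA-RLR with integer weights. A view of arity $k$ and degree $d$ requires one leaf of arity $k+2d+1$. One further coin is needed, of arity equal to the largest arity $r$ of a leaf. The construction is effective, and the coefficients of the views affect only the weights.*

*Proof.* Let $V=\sum_jc_j\#_{\psi_j}$, where $\psi_j$ has $d_j\le d$ counted variables. First consider ideal evidence, consisting of atoms $Q_V(\vec a,\vec z)$ with $|\vec z|=2d+1$ and logit

$$V(\vec a)/n^d=\sum_jc_j\,(1/n)^{d-d_j}\,t_{\psi_j}(\vec a). \tag{4.1}$$

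The table clearly simulates the ideal evidence. Conversely, these logits are bounded, so different values of $V(\vec a)$ give probabilities at distance $\Omega(n^{-d})$. By Hoeffding's inequality, the $n^{2d+1}$ atoms for $\vec a$ determine $V(\vec a)$ with error $e^{-\Omega(n)}$. A union bound recovers the whole table.

The factor $1/n$ in (4.1) is not available in a DA-RLR, so we replace it by an estimate. Take a fresh coin $J$ of arity $r$ and put

$$\hat\epsilon=n^{-(r-1)}\sum_{\vec x}\Big(\frac1n\sum_y(2J(\vec x,y)-1)\Big)^2=2\,t_{J(\vec x,y)\leftrightarrow J(\vec x,y')}-1,$$

with all variables counted. The $n^{r-1}$ squares are independent, with mean $1/n$ and variance at most $2/n^2$. Hence $\mathbb E(\hat\epsilon-1/n)^2\le2n^{-r-1}$.

Substitute $\hat\epsilon$ for $1/n$ in (4.1). A product of proportions is the proportion of a conjunction with disjoint counted variables, so this defines a DA-RLR with integer weights. As $\hat\epsilon\in[0,1]$, each of the $O(n^r)$ leaf logits changes by $O(|\hat\epsilon-1/n|)$. By Lemma 1, the joint law of coins and evidence changes by $O(n^{-1/2})$. ∎

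### 4.2 Hiding a Bit in a Flow

Consider a finite directed graph with disjoint sets of *sources* and *sinks*. Its other vertices are *internal*. Choose independent fair bits $f(v,v')$ for all ordered pairs of vertices, and put

$$\operatorname{div}(v)=\sum_{v'}\big(f(v,v')-f(v',v)\big).$$

The *transcript* of a bit $h$ consists of $f$ on all non-edges, $\operatorname{div}$ at all internal vertices, and the integer $h+\sum_{v\text{ source}}\operatorname{div}(v)$.

**Lemma 4.**

1. *If no undirected path joins a source to a sink, the transcript determines $h$.*
2. *Let $C_0,\dots,C_L$ be disjoint sets of at least $m$ vertices each. Suppose that $C_0$ consists of sources, $C_L$ of sinks and the others of internal vertices, and that every pair in every $C_{i-1}\times C_i$ is an edge. Then the transcripts of $0$ and $1$ have distance at most $\sqrt{e^{L/m}-1}$.*

*Proof.* (1) Let $U$ be the union of the undirected components that contain a source. In $\sum_{v\in U}\operatorname{div}(v)$, the pairs inside $U$ cancel and only non-edges remain, so this sum is known. As $U$ contains no sink, subtracting the internal divergences gives the sum over the sources, and hence $h$.

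(2) Choose a path $\gamma$ by picking one vertex uniformly and independently from each $C_i$. Let $f^b$ arise from $f$ by overwriting the bits along $\gamma$ with $b$. The arrays $f^0$ and $f^1$ agree on non-edges and have the same internal divergences. The source sum of $f^1$ is larger by one. So the transcript of $1$ under $f^0$ equals the transcript of $0$ under $f^1$.

Let $\gamma'$ be an independent copy of $\gamma$. The density of $f^b$ with respect to the uniform law has second moment $\mathbb E\,2^{|\gamma\cap\gamma'|}$, where $|\gamma\cap\gamma'|$ counts common edges. A common $i$-th edge requires a common vertex in $C_i$, so this moment is at most $(1+1/m)^L\le e^{L/m}$. By Cauchy–Schwarz, each $f^b$ has distance at most $\frac12\sqrt{e^{L/m}-1}$ from $f$. The triangle inequality completes the proof. ∎

### 4.3 Counter Systems

**Definition 3.** A *counter system* $\Gamma$ has $k$ integer counters, a tuple of parameters $\vec p$ and finitely many states, including distinct states *start* and *stop*. Some ordered pairs $(g,g')$ of states, with $g\ne\text{stop}$ and $g'\neq\text{start}$, carry a finite list of integer polynomials in $(\vec u,\vec u',\vec p)$. For fixed $\vec p$, there is a *step* from the configuration $(g,\vec u)$ to $(g',\vec u')$ if the pair carries a list and all its polynomials vanish.

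The system *accepts* $\vec p$ if a path of steps leads from a start configuration to a stop configuration, and *rejects* it otherwise. It is *coherent* if, for every step, stop is reachable from both of its ends or from neither.

A system in which every configuration has at most one successor is coherent.

**Lemma 5.** *Let $\Gamma$ be coherent and $K\ge1$. Let $\eta(\vec a)$ be a formula and $\vec p(\vec a)$ a tuple of views in a coin model. One can add fresh coins and finitely many views, with table $Z_n$, such that the following hold.*

1. *Together with the values of $\vec p$, the table $Z_n$ determines $\eta(\vec a)$ whenever $\Gamma$ rejects $\vec p(\vec a)$.*
2. *Suppose that every accepted value of $\vec p$ possible on $[n]$ has an accepting path of length at most $L_n$, with counters of absolute value at most $n^{K/2}$. Suppose also that $n^{|\vec a|}(L_n/n^{K/2})^{1/2}\to0$. Then, given the old coins, the law of $Z_n$ is uniformly within $o(1)$ of a law that depends only on the values of $\vec p$ and the bits determined in (1).*

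*If $K=k=1$, the tuples $\vec a$ and $\vec p$ are empty and all polynomials have degree at most one, then every new view satisfies $\mathrm{arity}+2\cdot\mathrm{degree}+1\le5$.*

*Proof.* Call the members of $[n]^K$ *points*. Fresh coins $A,B$ of arity $2K$ give each point the *value*

$$u(x)=\sum_{y\in[n]^K}\big(A(x,y)-B(x,y)\big). \tag{4.2}$$

Further coins of arity $K$ give each point a state, through a fixed surjection from their truth values onto the states. The values are independent and distributed as $\mathrm{Bin}(2n^K,\frac12)-n^K$. Thus each combination of a state and a value of absolute value at most $n^{K/2}$ has probability $\Omega(n^{-K/2})$. By Chernoff's bound and a union bound, with probability $1-o(1)$ all these combinations occur at $m=\Omega(n^{K/2})$ or more points.

A *vertex* $v$ is a $k$-tuple of points. Its configuration consists of the state $g(v)$ of its first point and the tuple $\vec u(v)$ of values of its points. For each $\vec a$, form the graph whose edges are the pairs of vertices whose configurations make a step for $\vec p(\vec a)$. Its sources and sinks are the vertices in state start and stop.

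Take a fresh coin $F(\vec a,v,v')$, and let $\operatorname{div}_{\vec a}$ be the divergence of $F(\vec a,\cdot,\cdot)$. The new views are $A$, $B$, the state coins, and

$$\begin{aligned}
&1_{g(v)=g}\,1_{g(v')=g'}\;P\big(\vec u(v),\vec u(v'),\vec p(\vec a)\big)\,F(\vec a,v,v'),\\
&1_{g(v)\notin\{\text{start},\text{stop}\}}\operatorname{div}_{\vec a}(v),\\
&\eta(\vec a)+\sum_v1_{g(v)=\text{start}}\operatorname{div}_{\vec a}(v).
\end{aligned}$$

The first line stands for one view for each pair $(g,g')$ and each polynomial $P$ in its list. If the pair carries no list, we take $P=1$. These views vanish on edges and determine $F$ on non-edges. Hence, given $A$, $B$, the state coins and $\vec p$, the displayed views and the transcripts of the bits $\eta(\vec a)$ determine each other.

If $\vec p(\vec a)$ is rejected, coherence excludes any undirected path from a source to a sink. Lemma 4(1) gives (1).

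For (2), note that the old coins enter $Z_n$ only through $\vec p$ and $\eta$. Compare $Z_n$ with the table obtained by replacing $\eta(\vec a)$ with $0$ whenever $\vec p(\vec a)$ is accepted. For each such $\vec a$, take an accepting path as in the hypothesis and remove its cycles. On the event from the first paragraph, the vertices carrying its configurations form sets $C_i$ as in Lemma 4(2). The transcripts for different $\vec a$ are conditionally independent. The two tables therefore have distance at most

$$o(1)+n^{|\vec a|}\sqrt{e^{L_n/m}-1}=o(1).$$

In the special case, the three displayed views have arity and degree at most $(2,1)$, $(1,1)$ and $(0,2)$. The others have arity at most two and degree zero. ∎

### 4.4 Undecidability

**Theorem 4.** *There is a computable sequence of shallow DA-RLRs $(T_a)_{a\in\mathbb N}$, with symbols of arity at most five and differing only in their integer weights, such that the Bayes error for $H$ in each $T_a$ converges to $0$ or to $1/2$, and it is undecidable from $a$ which.*

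*Proof.* By Minsky (1967), there is a two-counter machine whose halting on initial counters $(a,0)$ is undecidable. Following his encoding, represent the counters $(i,j)$ by the single integer $u=2^i3^j$.

The step from start has the equation $u'=2^a$, and stop is the halting state. For $\rho\in\{2,3\}$, an increment is $u'=\rho u$ and a successful decrement is $u=\rho u'$. For the zero branch of a decrement, add one auxiliary state for each remainder $0<b<\rho$. It is entered by $u=\rho u'+b$ and left by $u'=\rho u+b$. Division with remainder is unique, so every configuration has at most one successor. This one-counter system is therefore coherent, and it accepts exactly when the machine halts.

Apply Lemma 5 with $K=1$, $\eta=H$ and no parameters. If the machine does not halt, the table determines $H$. If it halts, one fixed accepting path satisfies (2) for all large $n$, so the table is asymptotically independent of $H$. Lemma 3 turns the table into a DA-RLR of arity at most five, in which $2^a$ affects only the weights. ∎

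In particular, no algorithm approximates the limit with error below $1/4$. Since each $e_n$ is computable, there is also no computable bound on the domain size beyond which $e_n$ stays within $1/8$ of its limit.

## 5 Characterising the Experiments of DA-RLRs

**Definition 4.** A *logspace sampler* is a deterministic Turing machine with $O(\log n)$ work space. Its read-only input, which it may read repeatedly, consists of $n$ in unary, a bit $h$ and $n^c$ further bits. It writes $n^c$ output bits, where $c$ is a constant. Its experiment is obtained by taking $h=H$ and choosing the further bits independently and fairly.

**Theorem 5.** *For an experiment $(H,Y_n)$, the following conditions are equivalent.*

1. *It is equivalent to the experiment of a shallow DA-RLR with integer weights.*
2. *It is equivalent to the experiment of a mixed RLR with rational weights in which $H$ is a coin.*
3. *It is equivalent to the experiment of a logspace sampler.*

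We need two preparations. Below, *linear space* refers to integers written in binary.

**Lemma 6.** *Let $\eta(\vec a)$ be a formula, and let $\vec p(\vec a)$ be non-negative views, one of which is $n$. Let $\Pi$ be a property of tuples of natural numbers that is decidable in linear space. Then there are $K$ and a coherent $\Gamma$ that satisfy the hypotheses of Lemma 5(2), such that $\Gamma$ rejects $\vec p(\vec a)$ exactly when $\Pi(\vec p(\vec a))$ holds.*

*Proof.* Views are polynomially bounded, so deciding $\Pi(\vec p(\vec a))$ takes $O(\log n)$ tape cells. Storing the two halves of the tape as numbers gives a deterministic counter machine with polynomially bounded counters (Minsky 1967). Its run repeats no configuration and so has polynomial length. Let it enter stop if $\Pi$ fails, and another state without successors if $\Pi$ holds.

Initialising the counters from $\vec p$, incrementing a counter and taking a zero branch are all given by equations. For a decrement, which requires $u\ge1$, pass through an auxiliary state with four spare counters satisfying $u=1+v_1^2+v_2^2+v_3^2+v_4^2$. Then decrement $u$ and reset the spare counters. This is correct by Lagrange's theorem. Two successors of the same configuration can differ only in the spare counters, and they then have the same unique successor. Hence $\Gamma$ is coherent.

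Counters and path lengths are eventually at most $n^b$ for some $b$ independent of $K$. Any $K>2b+4|\vec a|$ will do. ∎

We say that the views resulting from Lemmas 5 and 6 *disclose $\eta$ where $\Pi$ holds*.

**Lemma 7.** *The experiment of a logspace sampler is equivalent to one with evidence*

$$\big(P_{n,j}(H,z_1,\dots,z_M)\big)_{j\in[M]}.$$

*Here $M$ is a fixed power of $n$, the $z_i$ are independent fair bits, and the $P_{n,j}$ are polynomials of degree at most three over $\mathbb F_2$ whose coefficients are computable in space $O(\log n)$.*

*Proof.* We use the following result of Ishai and Kushilevitz (2002); see also Section 4 of Applebaum et al. (2006). Let a Boolean function $f(x)$ be computed by a branching program with topologically ordered nodes, the first initial and the last accepting. Let $A(x)$ be its adjacency matrix on input $x$ over $\mathbb F_2$. Obtain $L(x)$ from $A(x)-I$ by deleting the first column and the last row. Let $U$ be a uniformly random upper unitriangular matrix. Independently, let $W$ be the identity matrix with fair bits above the diagonal in its last column. Then $UL(x)W$ has determinant $f(x)$, and its law depends only on $f(x)$.

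Apply this independently to each output bit of the sampler, using its time-stamped configuration graph as the branching program. The resulting matrices and the output simulate each other. The matrices have polynomial size, and the entries of $L(x)$ are affine in $x$ with coefficients computable in space $O(\log n)$. Hence the entries $\sum_{a,b}U_{ia}L_{ab}(x)W_{bj}$ are polynomials as required. Pad with unused variables and zero polynomials. ∎

The remaining difficulty is that a DA-RLR cannot single out an element to hold the bit $z_i$. We therefore spread $z_i$ over all points of value $i$.

*Proof of Theorem 5.* The implication (1)⇒(2) is immediate.

**(2)⇒(3).** Take an integer $b$ larger than every arity. Reserve a block of $O(\log n)$ random bits for each ground atom other than $H$. Declare the atom true if its block, read as a binary fraction, lies below an approximation of $\sigma(\ell_\alpha)$ with error $O(n^{-b})$.

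The logit is a rational number with $O(\log n)$ digits. We compute it by running through the counted tuples and recomputing the parent atoms from their blocks. This recursion has constant depth. If $|\ell_\alpha|>b\lceil\log_2n\rceil$, we approximate the sigmoid by $0$ or $1$. Otherwise, $O(\log n)$ terms of the exponential series, in fixed-point arithmetic with $O(\log n)$ digits, suffice. This uses logarithmic space. Since there are $O(n^{b-1})$ atoms, the law of the generated structure has distance $O(1/n)$ from $\mathcal P_n$. Output its observed reduct.

**(3)⇒(1).** By Lemmas 3 and 7, it suffices to find views whose table is equivalent to the values of the $P_{n,j}$. Write

$$P_{n,j}=\bigoplus_{e\in\{0,1\}}\ \bigoplus_{d=0}^3\ \bigoplus_{i_1,\dots,i_d}\gamma(n,j,e,i_1,\dots,i_d)\,H^ez_{i_1}\cdots z_{i_d},$$

where $\gamma=0$ if $j$ or one of $i_1,\dots,i_d$ lies outside $[M]$.

Choose $K_0$ with $n^{K_0/2}\ge M$. Put $N=n^{K_0}$ and call the members of $[n]^{K_0}$ points. Give them values $u(x)$ as in (4.2), and include $u$ among the views. As before, with probability $1-o(1)$ every $i\in[M]$ is the value of a point. Take a coin $C$ on points and set

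$$z_i=\bigoplus_{u(x)=i}C(x).$$

Given any $u$ that takes all values in $[M]$, the bits $H,z_1,\dots,z_M$ are independent and fair.

A *slot* is a tuple $\tau=(e,x_1,\dots,x_d)$ with $e\in\{0,1\}$ and $0\le d\le3$ points. There are eight shapes $(e,d)$ and at most $8N^3$ slots. For each shape, the bit $\eta_\tau=H^eC(x_1)\cdots C(x_d)$ is given by a formula. Call $\tau$ *active* for a point $o$ if $\gamma(n,u(o),e,u(x_1),\dots,u(x_d))=1$. Expanding the products of the $z_i$ gives

$$P_{n,u(o)}(H,\vec z)=\bigoplus_{\tau\text{ active for }o}\eta_\tau. \tag{5.1}$$

Take fresh fair bits $G(o,\tau)$, using one coin for each shape. Take a further coin $D(o,\vec y)$ with $|\vec y|=b:=8K_0+1$. Add the view

$$W(o)=\sum_\tau G(o,\tau)+2\sum_{\vec y}D(o,\vec y).$$

Activity is a linear-space property of the non-negative views $n$, $u(o)+N$ and $u(x_i)+N$. For each shape we may therefore add views that

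- disclose $G(o,\tau)$ where $\tau$ is inactive for $o$, and
- disclose $G(o,\tau)\oplus\eta_\tau$ where $\tau$ is active for $o$.

Each of these sixteen disclosures uses its own fresh coins. We now simplify the full table in three steps.

First, put $X(o,\tau)=G(o,\tau)\oplus\big(1_{\tau\text{ active for }o}\cdot\eta_\tau\big)$. By Lemma 5(1), the table determines $(u,X,W)$. By Lemma 5(2), the disclosure tables can be generated from $(u,X)$ with error $o(1)$, jointly with all earlier coins. So the table is equivalent to $(u,X,W)$.

Second, let $\beta(o)=\bigoplus_\tau G(o,\tau)$, which is the parity of $W(o)$. Shifting $\mathrm{Bin}(n^b,\frac12)$ by one moves its law by its largest point probability, which is at most $n^{-b/2}$. Given all coins other than $D$, replacing every $W(o)$ with $\beta(o)+2\sum_{\vec y}D(o,\vec y)$ therefore changes the law by at most $8N^4n^{-b/2}=o(1)$. The replacement can be generated from $\beta$. Hence $(u,X,W)$ is equivalent to $(u,X,\beta)$.

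Third, (5.1) gives

$$\beta(o)\oplus\bigoplus_\tau X(o,\tau)=P_{n,u(o)}(H,\vec z).$$

Thus $(u,X,\beta)$ and $\big(u,X,(P_{n,u(o)})_o\big)$ determine each other. The bits $X$ are uniform and independent of $(H,u,C)$, because the bits $G$ are. On the event that $u$ takes every value in $[M]$, the pair $(u,X)$ is therefore independent of $(H,\vec z)$. On the same event, the last component lists all $P_{n,j}$ with $j\in[M]$, together with repetitions and zeros. The table is consequently equivalent to $(P_{n,j})_{j\in[M]}$. ∎

**Corollary 1.** *For every set $S\subseteq\mathbb N$ decidable in linear space, such as the primes, there is a shallow DA-RLR with integer weights whose Bayes error for $H$ is $\frac12\cdot1_{n\notin S}+o(1)$.*

*Proof.* Use the sampler that outputs $h$ if $n\in S$ and a constant otherwise. ∎

Call a real number *limit-computable* if it is the limit of a computable sequence of rationals. Such a number need not be computable.

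**Corollary 2.** *The limits of convergent Bayes errors of DA-RLRs with rational weights are exactly the limit-computable numbers in $[0,1/2]$.*

*Proof.* Each $e_n$ can be computed to within $1/n$, so every such limit is limit-computable. Conversely, let $r_j\in[0,1/2]$ be a computable convergent sequence of rationals. The sampler runs its enumeration for $\lfloor\log_2n\rfloor$ steps and keeps the last completed value $r_j$, or $0$ if there is none. It outputs an erasure symbol with probability $2r_j+O(1/n)$, and $h$ otherwise. Its Bayes error is $r_j+O(1/n)$, and $j\to\infty$ with $n$. Apply Theorem 5. ∎

## 6 Discussion

### 6.1 Learning Weights

The lower bounds also apply to learning with unobserved symbols. Substituting false or true for $H$ gives two DA-RLRs. After adding formulas of weight $0$, they are two weight vectors for the same formulas, and their evidence laws have distance exactly $1-2e_n$.

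By Theorem 4, it is therefore undecidable whether two given integer weight vectors can be told apart, with vanishing error, from the observed part of one large structure. By Corollary 1, there are two weight vectors that can be told apart along the primes and are indistinguishable along all other sizes.

### 6.2 Projective Families of Distributions

None of this contradicts the convergence theorem of Weitkämper (2021). Together, the results show which benefits of projectivity (Jaeger and Schulte 2018) survive when it is weakened to convergence. Stability of small marginals survives. By Theorem 1, if all arities are at most $r\geq 1$, the limit model describes a sampled substructure on $o(n^{1/r})$ elements with vanishing error. Stability of posteriors given whole relations does not survive, since $n^r$ observed atoms can measure the fluctuations of a proportion with precision $n^{-r/2}$.

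## 7 Conclusion

For single-sorted DA-RLRs, the limit model is valid for $o(n)$ prescribed atoms, and posteriors converge for unary evidence. Neither statement extends further. With unrestricted arity and rational weights, the experiments about a fair root proposition are exactly those of logspace samplers, up to equivalence, whether or not unscaled weights are allowed.

We have not determined the least arity at which undecidability occurs; Theorem 4 shows that it is at most five. Nor do we claim an algorithm for the limit in Theorem 2, whose formula requires testing whether the real vectors $\mu_c$ are equal.
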